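# Step Numbers and the Complexity of Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In label ranking, a learner receives preference graphs over $k$ labels and must output total orders. Dekel, Manning and Singer defined an error measure for every way of decomposing these graphs into pieces. We determine, up to logarithmic factors, how well such errors can be minimized in polynomial time. The answer depends on one invariant of the pieces, their *step number* $\tau$. We give a randomized rule that turns pairwise votes into a total order and respects any well-supported preference graph in its entirety, without seeing that graph. The rule yields an $O(\tau\log k\log\log k)$-approximation algorithm. It also yields a boosting algorithm with the same ratio for any class of ranking functions that has a pairwise base learner. Conversely, we prove a hardness gap of $\Omega(\tau)$ for pieces of every prescribed shape. Under a standard complexity assumption, a family of shapes therefore admits a polylogarithmic approximation if and only if its step numbers are polylogarithmic.

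## 1 Introduction

Label ranking asks for a total order over a set of labels for each instance. In the framework of Dekel, Manning and Singer [9], the supervision is an arbitrary directed graph of preferences. A decomposition procedure breaks this graph into pieces, and a ranking pays for every piece in which it reverses some edge. Single edges give the disagreement error, stars give the domination and dominated errors, and leaving the graph intact gives the 0–1 error. The framework invites the user to design further decompositions, which raises a basic question: which of the resulting errors can be minimized efficiently?

The algorithm of [9] minimizes a convex upper bound on the error. Losses of this kind are inconsistent even for the disagreement error [11, 6], and we will see that the loss of [9] can miss the optimum by a factor of $k-1$. Ranking by pairwise votes has guarantees for objectives that add up over pairs [8, 1], but a piece is a conjunction of many pairs.

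For a single instance, minimizing the disagreement error is the feedback arc set problem, which has an $O(\log k\log\log k)$-approximation [21, 12]. This extends to pieces of bounded size (see [18]). A standard reduction to feedback vertex set also handles pieces that are unions of few complete bipartite graphs. We know of no classification for general pieces, and neither of these two measures of size turns out to be the right one.

The right measure comes from scheduling theory [7]. A *step* in a linear extension of a graph is a pair of consecutive labels joined by an edge. The *step number* is the largest number of steps in any linear extension. Let $\tau$ bound the step numbers of the pieces. We prove the following.

- **Aggregation.** Any collection of rankings can be merged into one random ranking with the following property. For every acyclic graph $G$ with step number at most $\tau$, if each preference implied by $G$ is opposed by at most an $\eta$ fraction of the rankings, then all of $G$ is respected with probability $1-O(\eta\tau\log k\log\log k)$ (Thm. 1).
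- **Learning.** Every decomposition error can be minimized within a factor $O(\tau\log k\log\log k)$. This holds outright for a single instance (Cor. 1), and for any class of ranking functions given a pairwise base learner (Thm. 2).
- **Optimality.** The factor $\tau$ is necessary for every individual shape, both for aggregation (Thm. 3) and for polynomial-time computation (Thm. 4). This gives a dichotomy over all families of shapes (Cor. 3).

The aggregation rule grows balls in a directed metric. It uses Seymour's choice of scale [21] and Bartal's exponential radii [3], in the spirit of recent directed low-diameter decompositions [5, 16]. The new ingredient is that the step number acts as the volume of a partial order in such a process. The boosting weights are multiplicative updates [14] on a loss of the form used in [9]. The hardness proof uses random sparsification of label cover [10, 17] and gadgets akin to those for labeled cuts [22]. Its new ingredient is a way of embedding these gadgets in the steps of an arbitrary graph.

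Sec. 2 defines the problem. Sec. 3 presents the aggregation rule and Sec. 4 the boosting algorithm. Sec. 5 proves the lower bounds, and Sec. 6 concludes.

## 2 Problem Setting

Let $\mathcal X$ be a set of instances and $\mathcal Y$ a set of $k\ge2$ labels. A ranking function $f:\mathcal X\times\mathcal Y\to\mathbb R$ *violates* the pair $(a,b)$ at $x$ if $a\ne b$ and $f(x,a)\le f(x,b)$. It violates a directed graph on $\mathcal Y$ if it violates one of its edges, and otherwise it *respects* the graph.

We list the pieces of all training graphs, with their instances, as $(x_i,G_i)$. If there are $m$ examples, each piece of an example with $s$ pieces receives the weight $\mu_i=1/(ms)$. The generalized error of [9], divided by $m$, is
$$\varepsilon(f)=\sum_i\mu_i\,\mathbf 1[f\text{ violates }G_i\text{ at }x_i].$$
A cyclic piece is violated by every ranking and an edgeless piece by none. Such pieces add the same constant to every error, so restoring them preserves any approximation ratio. We discard them, after which $\sum_i\mu_i\le1$.

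The loss of [9] does not approximate $\varepsilon$ well. Take one instance with unrestricted scores, one example for each edge $(j,j+1)$ with $j<k$, and two examples with the edge $(k,1)$. In terms of the gaps $g_j=f(j)-f(j+1)$, the loss is proportional to
$$\sum_{j}\ln(1+e^{-g_j})+2\ln\big(1+e^{\sum_jg_j}\big).$$
This function is strictly convex, symmetric and coercive, so its minimizer has equal gaps. Its derivative along the diagonal is positive at zero, so these gaps are negative. The minimizer thus violates $k-1$ examples, while the order $k,1,\dots,k-1$ violates one.

For an acyclic graph $G$, write $a\succ b$ if there is a nonempty directed path from $a$ to $b$, and let $\bar E(G)$ be the set of these pairs. A ranking respects $G$ exactly when it respects all of $\bar E(G)$. A *linear extension* of a partial order $P$ lists its elements so that $a$ precedes $b$ whenever $a\succ b$. A *step* is a consecutive pair $a,b$ of the list with $a\succ b$. The *step number* $\tau(P)$ is the largest number of steps in a linear extension. Equivalently, it is $|P|-1$ minus the jump number of $P$ [7].

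We write $\tau(G)$ for the step number of the partial order defined by $G$, and $\tau=\max_i\tau(G_i)$. Isolated labels do not affect it. Our algorithms never need to compute it.

| Piece | Arises in | Step number |
|---|---|---|
| one edge | disagreement error | $1$ |
| out-star or in-star | domination or dominated error | $1$ |
| complete bipartite graph | multilabel 0–1 error | $1$ |
| $\ell$ fully ordered layers | graded or hierarchical labels | $\ell-1$ |
| path on $\ell$ labels | ranked lists | $\ell-1$ |
| $\ell$ disjoint edges | batches of comparisons | $\ell$ |

*Figure 1: Step numbers of common pieces.*

A small step number does not force a simple graph. Suppose all edges go from one set of labels to a disjoint set. The steps of a linear extension then select a triangular submatrix with nonzero diagonal from any matrix whose support is the edge set. So $\tau(G)$ is at most the rank of that matrix, over any field (cf. [15]). For example, direct an edge from each point of the projective plane over $\mathbb F_q$ to each line that misses it. The step number is at most $3$. Yet the expander mixing lemma shows that covering the edges takes at least $q$ complete bipartite graphs.

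Our algorithms combine rankings by averaging their votes on pairs. A *dissent matrix* is a function $W:\mathcal Y\times\mathcal Y\to[0,1]$ with
$$W(a,a)=0,\qquad W(a,c)\le W(a,b)+W(b,c),\qquad W(a,b)+W(b,a)\ge1\ \ (a\ne b).\tag{1}$$
The indicator $W_{f,x}$ of the pairs that $f$ violates at $x$ satisfies Eq. (1), and so does any average of such indicators. We define
$$W(G)=\max_{e\in\bar E(G)}W(e).$$
This is convex in $W$, and $W_{f,x}(G)$ is the indicator that $f$ violates $G$ at $x$.

## 3 From Votes to a Total Order

The procedure in Fig. 2 converts a dissent matrix into a random total order. Throughout, set
$$J=\lceil\log_2(3\ln k)\rceil,\qquad \Delta=\frac1{4J},\qquad \kappa=24J\ln k=O(\log k\log\log k).$$

> **INPUT:** a dissent matrix $W$ and a set $U\subseteq\mathcal Y$ of $n\ge1$ labels. If $n=1$, return its label.
>
> **CHOOSE A SIDE:** Fix any $z\in U$. If at most $2n/3$ labels $y\in U$ have $W(z,y)<1/2$, set $\phi(y)=W(z,y)$ and choose the bottom. Otherwise set $\phi(y)=W(y,z)$ and choose the top.
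>
> **CHOOSE A SCALE:** Let $B(r)=\{y\in U:\phi(y)\le r\}$ and $g(r)=\ln(n/|B(r)|)$. Find $u\in\{0,\Delta,\dots,(J-1)\Delta\}$ with $g(u)\le2g(u+\Delta)$. Set $\gamma=g(u)$ and $\beta=2\gamma/\Delta$.
>
> **SPLIT:** Draw $r\in[u,u+\Delta)$ with density proportional to $e^{-\beta r}$. Order $B(r)$ and $U\setminus B(r)$ recursively, and place $B(r)$ on the chosen side.

*Figure 2: The aggregation rule. Its output for $U=\mathcal Y$ is denoted $\mathrm{Rank}(W)$.*

The procedure is well defined. By Eq. (1), the sets $\{y\in U:W(z,y)<1/2\}$ and $\{y\in U:W(y,z)<1/2\}$ meet only in $z$. One of them therefore has at most $\lfloor(n+1)/2\rfloor\le2n/3$ elements, and
$$1\le|B(r)|\le2n/3\qquad\text{for }0\le r\le1/4.\tag{2}$$
If no suitable $u$ existed, we would have $g(0)>2^Jg(1/4)\ge3\ln(3/2)\ln k>\ln k$, which is impossible.

There are $k-1$ splits, so the running time is polynomial. We treat real random draws as exact. Using polynomially many bits changes all probabilities by an exponentially small amount.

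The analysis rests on two properties of the step number. Call a subset $D$ of a partial order a *down-set* if $a\in D$ and $a\succ b$ imply $b\in D$. We write $P[D]$ for the induced order.

**Lemma 1** *Let $P$ be a finite partial order on $U$.*

*(a) If $D$ is a down-set, then $\tau(P)\ge\tau(P[D])+\tau(P[U\setminus D])$.*

*(b) Let $\eta\ge0$ and let $\phi:U\to\mathbb R$ satisfy $\phi(b)\le\phi(a)+\eta$ whenever $a\succ b$. Then the set*
$$I=\{s:\ \phi(a)\le s<\phi(b)\text{ for some }a\succ b\}$$
*has Lebesgue measure $|I|\le\eta\,\tau(P)$.*

**Proof** For (a), list an optimal extension of $P[U\setminus D]$ followed by an optimal extension of $P[D]$.

For (b), first note that a partial order with a comparable pair has step number at least one. Choose $a\succ b$ with nothing strictly between them. List the elements above $b$ other than $a$, then $a$, then $b$, then the rest, using a linear extension within the first and last groups. This is a linear extension with a step.

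If $\eta=0$ then $I$ is empty, so assume that $\eta>0$ and $I\neq\emptyset$. Define $\psi(a)=\max\{\phi(b):b=a\text{ or }a\succ b\}$. Then $\phi\le\psi\le\phi+\eta$, and every sublevel set of $\psi$ is a down-set.

The set $I$ is a finite union of bounded intervals, each closed on the left. Let $s_1=\min I$ and $s_{j+1}=\min\big(I\cap[s_j+\eta,\infty)\big)$ for as long as this set is nonempty. If this produces $t$ points, then $|I|\le t\eta$. For each $j$ there is a pair $a\succ b$ with $\phi(a)\le s_j<\phi(b)$, and hence
$$s_j<\psi(b)\le\psi(a)\le s_j+\eta.$$
Thus each of the $t$ disjoint slabs $\{y:s_j<\psi(y)\le s_j+\eta\}$ contains a comparable pair. Applying (a) at the boundaries of these slabs gives $\tau(P)\ge t$. ∎

**Theorem 1** *For every dissent matrix $W$ and every acyclic graph $G$ on $\mathcal Y$ with at least one edge,*
$$\Pr[\mathrm{Rank}(W)\text{ violates }G]\le\kappa\,\tau(G)\,W(G).$$

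**Proof** Let $P$ be the partial order defined by $G$, let $\eta=W(G)$, and put $\tau_U=\tau(P[U])$. Define the potential
$$\Phi(U)=\tau_U\ln|U|.$$
We prove by induction on $n=|U|$ that the call on $U$ violates $P[U]$ with probability at most $24J\eta\,\Phi(U)$. The case $n=1$ is trivial, and the case $U=\mathcal Y$ is the theorem.

Suppose the call chooses the bottom. The other case is identical after reversing $P$, which preserves step numbers. By the triangle inequality, $\phi(b)\le\phi(a)+\eta$ whenever $a\succ b$. Call $r$ *bad* if $B(r)$ is not a down-set of $P[U]$, and *good* otherwise. The split reverses a pair of $P[U]$ exactly when $r$ is bad. Let $I$ be the set of bad radii in $[u,u+\Delta)$. Lemma 1(b) gives $|I|\le\eta\tau_U$.

Write $B=B(r)$ and $R=U\setminus B$, and define the drop in potential by
$$D(r)=\begin{cases}\Phi(U)&\text{if $r$ is bad,}\\ \Phi(U)-\Phi(B)-\Phi(R)&\text{if $r$ is good.}\end{cases}$$
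We claim that every $r\in[u,u+\Delta)$ satisfies
$$\eta D(r)\ge\frac\gamma2\,\big|I\cap[u,r)\big|\qquad\text{and}\qquad D(r)\ge\frac12\tau_Ue^{-\gamma}.\tag{3}$$
For bad $r$, both inequalities follow from $|I|\le\eta\tau_U$ and $\ln n\ge\max\{\gamma,1/2\}$.

Now let $r$ be good, so that $\tau_B+\tau_R\le\tau_U$ by Lemma 1(a). By the choice of $u$,
$$D(r)\ge\tau_B\ln\frac n{|B|}\ge\tau_B\,g(u+\Delta)\ge\frac{\gamma\tau_B}2.$$
Any bad $s<r$ is witnessed by a pair $a\succ b$ with $\phi(a)\le s<\phi(b)$. Here $a\in B$, and $b\in B$ because $B$ is a down-set. Lemma 1(b) applied to $P[B]$ therefore gives $|I\cap[u,r)|\le\eta\tau_B$. This proves the first inequality in Eq. (3). For the second, Eq. (2) shows that both $B$ and $R$ have at most $n-|B|/2$ elements. Hence
$$D(r)\ge-\tau_U\ln\Big(1-\frac{|B|}{2n}\Big)\ge\tau_U\frac{|B(u)|}{2n}=\frac12\tau_Ue^{-\gamma}.$$

The density of $r$ at $s\in[u,u+\Delta)$ is
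$$\frac{\beta e^{-\beta(s-u)}}{1-e^{-2\gamma}}=\beta\Pr[r>s]+\frac{\beta}{e^{2\gamma}-1}\le\beta\Pr[r>s]+\frac{e^{-\gamma}}\Delta,$$
where we used $e^\gamma-e^{-\gamma}\ge2\gamma$. Integrating over $I$ and applying Eq. (3), we get
$$\Pr[r\text{ is bad}]\le\beta\,\mathbb E\big|I\cap[u,r)\big|+\frac{\eta\tau_Ue^{-\gamma}}\Delta\le\frac{4\eta+2\eta}\Delta\,\mathbb ED(r)=24J\eta\,\mathbb ED(r).$$
After a good split, any violation must occur inside $B$ or inside $R$. By the induction hypothesis, the total probability of a violation is at most
$$24J\eta\;\mathbb E\Big[D(r)+\mathbf 1[r\text{ is good}]\big(\Phi(B)+\Phi(R)\big)\Big]=24J\eta\,\Phi(U).\qquad∎$$

In the *single-instance problem*, all pieces refer to the same instance and any total order may be returned.

**Corollary 1** *The single-instance problem has a randomized polynomial-time algorithm whose expected error is at most $\kappa\tau$ times the optimum.*

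**Proof** Minimizing $\sum_i\mu_iW(G_i)$ over dissent matrices is a linear program of polynomial size. Every total order gives a feasible point whose value is its error. Apply Thm. 1 to a minimizer. ∎

The rule in Fig. 2 uses neither the graphs nor their distribution. It can therefore be applied to a new instance, for which no supervision is available.

## 4 Boosting for the Generalized Error

Let $\mathcal H$ be a class of ranking functions, and write $\bar E_i=\bar E(G_i)$. A *pairwise base learner* receives weights $q_{i,e}\ge0$ for $e\in\bar E_i$ and returns some $h\in\mathcal H$. It has *ratio* $\alpha\ge1$ if the weighted disagreement $\sum_{i,e}q_{i,e}W_{h,x_i}(e)$ is always within a factor $\alpha$ of its minimum over $\mathcal H$. The algorithm in Fig. 3 uses such a learner to minimize any decomposition error.

> **INPUT:** weighted pieces $(x_i,G_i,\mu_i)$, a pairwise base learner, and a number of rounds $T$.
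>
> **INITIALIZE:** $N_{1,i,e}=0$ for all $i$ and $e\in\bar E_i$.
>
> **ITERATE:** For $t=1,\dots,T$:
>
> 1. Set $q_{t,i,e}=\mu_i\,2^{N_{t,i,e}}\big/\sum_{e'\in\bar E_i}2^{N_{t,i,e'}}$.
> 2. Obtain $h_t$ from the base learner with the weights $q_t$.
> 3. Set $N_{t+1,i,e}=N_{t,i,e}+W_{h_t,x_i}(e)$.
>
> **OUTPUT:** the randomized ranker $\hat f(x)=\mathrm{Rank}(W_x)$, where $W_x=\frac1T\sum_tW_{h_t,x}$.

*Figure 3: Boosting pairwise rankers for an arbitrary decomposition.*

**Theorem 2** *Let $\eta_t=\sum_{i,e}q_{t,i,e}W_{h_t,x_i}(e)$ and $\bar\eta=\frac1T\sum_t\eta_t$. Then*
$$\mathbb E\,\varepsilon(\hat f)\le\kappa\tau\Big(\frac32\bar\eta+\frac{3\ln k}T\Big).$$
*If the base learner has ratio $\alpha$, then $\bar\eta\le\alpha\min_{f\in\mathcal H}\varepsilon(f)$.*

**Proof** Define $\mathcal L_t=\sum_i\mu_i\ln\sum_{e\in\bar E_i}2^{N_{t,i,e}}$. Then $\mathcal L_1\le2\ln k$, and
$$\mathcal L_{t+1}-\mathcal L_t=\sum_i\mu_i\ln\Big(1+\sum_{e\in\bar E_i}\frac{q_{t,i,e}}{\mu_i}W_{h_t,x_i}(e)\Big)\le\eta_t.$$
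Keeping only the largest term of each inner sum gives $\mathcal L_{T+1}\ge T\ln2\sum_i\mu_iW_{x_i}(G_i)$. Therefore
$$\sum_i\mu_iW_{x_i}(G_i)\le\frac32\bar\eta+\frac{3\ln k}T,\tag{4}$$
and Thm. 1 gives the first claim.

The weights within piece $i$ sum to $\mu_i$, and a function that respects $G_i$ respects all of $\bar E_i$. So every $f$ has weighted disagreement at most $\varepsilon(f)$ in every round. This gives the second claim. ∎

The guarantee extends to unseen data. Let $d$ be the VC dimension of the binary functions $(x,a,b)\mapsto W_{h,x}(a,b)$ for $h\in\mathcal H$. Suppose the examples are i.i.d. and all possible acyclic pieces have step number at most $\tau$. Let $\varepsilon^\star$ be the infimum over $\mathcal H$ of the generalized error on a new example. We make the usual measurability assumptions.

**Corollary 2** *Let $\xi,\delta\in(0,1)$. Keep one uniformly random piece of each of $m$ examples, with weight $1/m$. Run Fig. 3 for $T=\lceil(\ln k)/\xi\rceil$ rounds with a base learner of ratio $\alpha$. For $m$ polynomial in $d,\alpha,\log k,1/\xi$ and $\log(1/\delta)$, with probability at least $1-\delta$ the expected generalized error of $\hat f$ on a new example is $O\big(\kappa\tau(\alpha\varepsilon^\star+\xi)\big)$.*

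**Proof** We use the relative deviation bound [4, Thm. 5.1] in the following form. If a class of events has at most $\Pi$ patterns on any $2m$ points, then with probability $1-\delta/2$ every event has probability at most twice its empirical frequency plus $4\ln(8\Pi/\delta)/m$.

Apply this to the events $\{(x,G):W_x(G)\ge j/T\}$, for $1\le j\le T$ and $h_1,\dots,h_T\in\mathcal H$, with $W_x(G)=0$ for discarded pieces. Sauer's lemma gives $\Pi\le T(2mk^2)^{dT}$. Averaging over $j$ shows that $\mathbb E\,W_x(G)$ is at most twice the left side of Eq. (4) plus $\xi$, once $m$ is large enough.

Next fix $f\in\mathcal H$ with error at most $\varepsilon^\star+\xi/\alpha$. By a Chernoff bound, its empirical error is $O(\varepsilon^\star+\xi/\alpha)$ with probability $1-\delta/2$. Thm. 2 then gives $\bar\eta=O(\alpha\varepsilon^\star+\xi)$. Finally, apply Thm. 1 to a random piece of the new example. Cyclic pieces add at most $\varepsilon^\star$. ∎

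For the domination error, the ratio is $O(\alpha\log k\log\log k)$ however large the stars are.

## 5 Lower Bounds

A *copy* of a graph $H$ is its image under an injective map of its vertices into the labels. We write $|H|$ for the number of vertices. The next lemma shows that copies of any $H$ can simulate $\lceil\tau(H)/2\rceil$ unrelated comparisons.

**Lemma 2** *Let $H$ be acyclic, let $t=\lceil\tau(H)/2\rceil$, and let $Y_1,\dots,Y_t$ be disjoint sets of labels, called blocks. Add $|H|-2t$ further labels. The blocks and the added single labels can be arranged in a sequence of tiers with the following property. For every choice of one arc $e_j$ between distinct labels of each $Y_j$, there is a copy $G$ of $H$ such that $e_1,\dots,e_t\in\bar E(G)$ and every other pair of $\bar E(G)$ goes from an earlier tier to a strictly later one.*

**Proof** Take a linear extension with $\tau(H)$ steps and keep every other step. This gives $t$ vertex-disjoint steps $(a_j,b_j)$. In the list, replace the consecutive entries $a_j,b_j$ by the block $Y_j$, and keep each remaining vertex as a tier of its own. Obtain $G$ by mapping $(a_j,b_j)$ to $e_j$ and fixing the remaining vertices. The claim holds because the original list is a linear extension. ∎

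We call an order *tiered* if it lists the tiers in sequence. Our first lower bound is unconditional.

**Theorem 3** *In each of the following cases there are $q$ rankings, with average dissent matrix $W$, and a random graph $G$ with $W(G)=1/q$, such that every total order violates $G$ with probability at least $1-1/e$.*

*(a) $H$ is any acyclic graph with $\tau(H)\ge3$, $G$ is a copy of $H$, $q=\lceil\tau(H)/2\rceil$, and $k\le|H|+q^2$.*

*(b) $t\ge1$ and $L\ge2$ are any integers, $G$ is a union of $t$ disjoint out-stars, $q=tL$, and $k=tq^L$.*

**Proof** For $\theta\in\mathbb Z_q$, let *rotation* $\theta$ be the order $\theta,\theta+1,\dots,\theta+q-1$. Each arc $(c,c+1)$ of the cycle $\mathbb Z_q$ is violated by exactly one rotation.

(a) Apply Lemma 2 with $q$ blocks, each a copy of $\mathbb Z_q$. Ranking $\theta$ is tiered and uses rotation $\theta$ in every block. Form $G$ from an independent uniform cycle arc in each block. Then $W(G)=1/q$. Any total order violates an arc of every cycle, so it respects $G$ with probability at most $(1-1/q)^q\le1/e$.

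(b) The labels are $t$ disjoint copies of $\mathbb Z_q^L$. Ranking $\theta$ orders each copy lexicographically, using rotation $\theta$ in each coordinate. The *star of $y$* has an edge to every $y'$ in the same copy such that $y'_\ell=y_\ell+1$ at the first coordinate $\ell$ where the two differ. Each such edge is violated by exactly one ranking. Let $G$ consist of an independent uniform star in each copy.

Any order of $\mathbb Z_q^L$ respects at most $(q-1)^L$ stars. This is trivial for $L=0$. For $L\ge1$, let $z$ be the top label. The star of every $y$ with $y_1=z_1-1$ is violated. For each of the other $q-1$ values of $y_1$, induction leaves at most $(q-1)^{L-1}$ respected stars. Hence $G$ is respected with probability at most $(1-1/q)^{tL}\le1/e$. ∎

Part (a) shows that Thm. 1 needs the factor $\tau(G)$ for every shape. In part (b) we have $\tau(G)=t$, and $L=\Omega(\log k/\log\log k)$ when $t$ is polylogarithmic in $k$. In that range Thm. 1 is optimal up to $O((\log\log k)^2)$. So is the first bound of Thm. 2, since under any weights one of the $q$ rankings has disagreement at most $1/q$. In particular, as $k$ grows, no fixed level of pairwise accuracy suffices to make the domination error small.

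We now show that the factor $\tau$ is also needed by algorithms of any other kind.

**Theorem 4** *There are constants $c,\tau_0>0$ and a randomized reduction with the following properties. Its input is a 3CNF formula of size $n$, an acyclic graph $H$ with $\tau=\tau(H)\ge\tau_0$, and a linear extension of $H$ with $\tau$ steps. In time $\mathrm{poly}(|H|)\,n^{O(\log\tau)}$ it outputs a positive integer $N$ and a list of copies of $H$ such that:*

*(a) if the formula is satisfiable, some total order violates at most $2N$ copies;*

*(b) otherwise, with probability at least $9/10$, every total order violates more than $c\tau N$ copies.*

*Moreover, the order in (a) belongs to a class that has a polynomial-time pairwise base learner of ratio one for this list.*

**Proof** Let $t=\lceil\tau/2\rceil$. By the choice of $\tau_0$, we may assume that $t$ exceeds any given constant.

*Label cover.* We use the PCP theorem [2] with parallel repetition [20], in the regular form of [13]. There is a constant $C\ge1$ such that, in time $n^{O(\log t)}$, the formula can be converted into a biregular bipartite multigraph with the following data. Each side has an alphabet of size at most $t^C$, and each edge $e=(u,v)$ has a map $p_e$ from the left alphabet to the right one. An assignment of symbols to vertices satisfies $e$ if $p_e$ maps the symbol of $u$ to that of $v$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise, every assignment satisfies at most a $t^{-8}$ fraction of the edges.

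We may assume that both sides have $N$ vertices. To arrange this, replace each vertex by as many clones as there are vertices on the opposite side, and join clones as their originals were joined. Choosing one random clone of each vertex shows that the optimum is unchanged. We may also assume that every $p_e$ takes at least two values: append to each symbol a bit that $p_e$ copies, and increase $C$.

A *variable* is a pair $(w,s)$ of a vertex and a symbol of its alphabet. There are at most $2Nt^C$ variables. A set $K$ of variables *covers* $e=(u,v)$ if it contains both $(u,s)$ and $(v,p_e(s))$ for some $s$. In the satisfiable case, $2N$ variables cover all edges.

*Sparsification.* Sample $M=\lfloor tN/100\rfloor\ge tN/200$ edges independently and uniformly. Discard every sampled edge with an endpoint of sampled degree above $t$. The expected number of other sampled edges at a given endpoint is at most $t/100$. By Markov's inequality, each edge is discarded with probability at most $1/50$, and at least $M/2$ edges are retained with probability at least $24/25$. By König's theorem, the retained edges split into $t$ matchings.

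Suppose the formula is unsatisfiable. Let $c_1=1/(800C)$ and fix $K$ with $|K|\le c_1tN$. Call a vertex *heavy* if more than $t^3$ of its variables lie in $K$. There are at most $N/t^2$ heavy vertices, so at most a $t^{-2}$ fraction of all edges touch one.

Give every other vertex a uniformly random symbol from among its variables in $K$, if it has any. Each covered edge with no heavy endpoint is then satisfied with probability at least $t^{-6}$. Such edges therefore form at most a $t^{6}\cdot t^{-8}=t^{-2}$ fraction. In total, $K$ covers at most a $2/t^2$ fraction of all edges, and
$$\Pr[K\text{ covers at least }M/2\text{ sampled edges}]\le2^M(2/t^2)^{M/2}\le t^{-M/2}\le t^{-tN/400}.$$
For large $t$, the number of possible sets $K$ is at most
$$\Big(\frac{2eNt^C}{c_1tN}\Big)^{c_1tN}\le t^{Cc_1tN}=t^{tN/800}.$$
By a union bound, with probability at least $9/10$ every set that covers all retained edges has more than $c_1tN$ variables.

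*Gadgets.* For each retained edge $e=(u,v)$, let $o_1,\dots,o_\ell$ be the values of $p_e$, where $\ell\ge2$. Create new labels $z_1,\dots,z_\ell$ and put $z_{\ell+1}=z_1$. Join $z_i$ to $z_{i+1}$ by two directed routes:

- a single arc, owned by the variable $(v,o_i)$;
- a path with new interior labels, having one arc owned by $(u,s)$ for each $s\in p_e^{-1}(o_i)$.

Every directed cycle of this gadget passes through all the $z_i$. So deleting the arcs owned by $K$ leaves the gadget acyclic exactly when both routes are broken for some $i$. This happens exactly when $K$ covers $e$.

Let block $Y_j$ be the disjoint union of the gadgets of the $j$th matching. Each variable owns at most one arc there. For each variable that owns none, add to $Y_j$ an arc on two new labels, owned by that variable. Every variable now owns exactly one arc in each block, and Lemma 2 turns these $t$ arcs into a copy of $H$. We output these copies, one for each variable.

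*Correctness.* Given a total order, let $K$ be the set of variables whose copies it violates. The order respects all arcs owned by the other variables, so $K$ covers every retained edge. This proves (b) with $c=c_1/2$.

Conversely, suppose $K$ covers every retained edge. Delete the arcs owned by $K$, sort each block topologically, and list the tiers in sequence. By Lemma 2, this order violates only copies of variables in $K$. This proves (a) with a tiered order.

Finally, consider the class of tiered orders. Among the pairs implied by the copies, only the owned arcs can be violated. In the gadget of $e=(u,v)$, every order violates the two arcs owned by $(u,s)$ and $(v,p_e(s))$ for some $s$. For any given $s$, some order violates no other arc of the gadget. Choosing the cheapest $s$ in each gadget, and respecting the added arcs, therefore minimizes the weighted disagreement exactly. ∎

The last sentence of Thm. 4 shows that an exact and efficient base learner does not remove the factor $\tau$ from Thm. 2. For bounded $\tau$, constant ratios are already excluded by the hardness of feedback set problems [19]. The force of Thm. 4 is for growing $\tau$, where it completes the classification.

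**Corollary 3** *Assume that no circuit family of size $n^{O(\log\log n)}$ decides 3SAT on infinitely many input lengths. Let $\mathcal G$ be any family of finite acyclic graphs, and consider the single-instance problem whose pieces are copies of members of $\mathcal G$.*

*(a) If $\tau(H)$ is bounded by a polynomial in $\log|H|$ on $\mathcal G$, then a ratio polylogarithmic in $k$ is achievable in randomized polynomial time.*

*(b) Otherwise, no randomized polynomial-time algorithm has expected ratio $O(\tau^{1-\xi}(\log k)^a)$, for any constants $\xi\in(0,1]$ and $a>0$. In particular, no polylogarithmic ratio is achievable.*

**Proof** Part (a) follows from Cor. 1, since $|H|\le k$.

For (b), suppose such an algorithm exists, and fix $A>a/\xi$. There are arbitrarily large $H\in\mathcal G$ with $\tau=\tau(H)\ge(\log_2|H|)^A$. For each of them put $n=\lceil2^{\tau^{1/A}}\rceil$, so that $|H|\le n$ and $\tau=\Theta((\log n)^A)$.

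On formulas of size $n$, the reduction of Thm. 4 takes time $n^{O(\log\log n)}$. Hence $\log k=O(\log n\log\log n)$, and the assumed ratio is $o(\tau)$. By Markov's inequality, the algorithm distinguishes the two cases of Thm. 4 with bounded error. Amplify the success probability, and hardwire $H$, its linear extension and the random bits. This gives circuits of size $n^{O(\log\log n)}$ for infinitely many $n$, a contradiction. ∎

The lower bounds apply to any decomposition procedure that leaves the relevant copies intact. Each of the four procedures of [9] leaves its own pieces intact.

For ranked lists the bounds are especially close. Fix $\xi>0$ and apply Thm. 4 to a path with $\tau=\lceil2^{(\log n)^{2/\xi}}\rceil$ edges. Then $\log k=O((\log\tau)^{1+\xi/2})$. Unless NP has randomized quasi-polynomial-time algorithms, the best ratio for the 0–1 error in this regime lies between $\Omega(\tau)$ and $O(\tau(\log\tau)^{1+\xi})$.

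## 6 Summary

We showed that the step number of the pieces governs the cost of minimizing a graph decomposition error. One aggregation rule and one boosting algorithm serve all decompositions, with ratio $O(\tau\log k\log\log k)$, and the dependence on $\tau$ is necessary for every shape. The disagreement, domination and dominated errors all have step number one. The 0–1 error becomes harder in proportion to the number of layers or the length of a ranked list.

The upper bounds concern finite label sets, and the boosting result assumes a pairwise base learner. The hard instances use graphs that mention only some of the labels, so supervision that grades every label may be easier. We have not determined the exact logarithmic factors. For aggregation under the domination error, the best factor lies between $\Omega(\log k/\log\log k)$ and $O(\log k\log\log k)$.
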